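# Finding an equitable partition between the coarsest and the finest is NP-hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** The coarsest equitable partition of a network can be computed efficiently, even from the responses of a graph filter. Scholkemper and Schaub suggested that their blind Weisfeiler–Leman algorithm can also reach finer equitable partitions when started from suitable eigenvectors. We determine how far this idea can be taken in two settings. First, if every eigenvalue of an $n$-node graph has multiplicity at most $m$, a version of it decides in time $n^{O(m)}$ whether there is an equitable partition other than the coarsest and the discrete one. Second, without a bound on the multiplicities this problem is NP-complete, already for connected planar cubic graphs. It is even NP-hard to tell whether the smallest number of classes above one is $2$ or $n$. Under the Exponential Time Hypothesis, no algorithm solves the problem on general cubic graphs in time $2^{o(n)}$, which matches exhaustive search up to the constant in the exponent.

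**Keywords:** equitable partitions, Weisfeiler–Leman algorithm, eigenvalue multiplicity, regular graphs, NP-completeness

## 1. Introduction

A large network is easier to understand once its nodes are sorted into a few roles. *Equitable partitions* (EPs) make this exact: two nodes of the same class have equally many neighbors in every class. Each EP gives a reduced model of linear dynamics on the network, and a pattern in which coupled oscillators can synchronize [2]. Every graph has a coarsest EP (cEP) and a finest one, the discrete partition into single nodes. We call any other EP *intermediate*. In a regular graph the cEP has one class, so only the intermediate EPs carry information.

Scholkemper and Schaub [1] recover the cEP from the input/output behavior of a graph filter with an algorithm called BlindWL. In Section 4 of their extended version they suggest finding other EPs by starting BlindWL from the level sets of an eigenvector that does not belong to the cEP. This raises the question: *Can this method, or any efficient method, decide whether a graph has an intermediate EP?*

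**Related work.** All EPs of a graph can be listed, with no polynomial time guarantee, from eigenvectors [3, 4] or by splitting classes and refining [5]. Hardness is known when the shape of the partition is prescribed. Deciding whether there is an EP with $n/2$ classes of size two is NP-complete, by Lubiw's theorem on automorphisms [6, 7]. Bonnet, Chakraborty and Duron [8] prove NP-completeness for perfect matching cuts in bipartite planar cubic graphs. These are the EPs with one particular $2\times2$ quotient. Chalopin and Paulusma [9] show that it is hard to decide whether a graph properly covers another graph, for several notions of covering that put further conditions on the quotient.

These results leave the unrestricted question open. For instance, every instance in [8] has an intermediate EP, namely its bipartition. McKay [10] asked for the complexity of the unrestricted question for regular graphs, and we know of no published answer. A reduction has to exclude *all* unintended EPs. Isaev et al. [11] recently proved that random $d$-regular graphs have no intermediate EP with high probability when $d\to\infty$ and $n-d\to\infty$. We need this kind of rigidity in a deterministic construction that also encodes a given instance.

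**Contributions and outline.** First, we show that the suggestion of [1] succeeds on graphs with simple spectrum and extends to bounded multiplicities. This is a short consequence of the ideas in [3, 4]. Second, we prove the main result. Any connected bridgeless cubic graph can be turned into a cubic graph of linear size whose intermediate EPs correspond exactly to the perfect matching cuts of the original. This gives NP-completeness, answers McKay's question, and yields a lower bound that is tight under the Exponential Time Hypothesis (ETH). We close with examples. All proofs are in the appendix.

## 2. Notation

**Graphs.** Graphs are finite, simple and undirected, with $n$ nodes unless stated otherwise. A graph is *cubic* if all degrees are three. A *two-port graph* has two nodes of degree two, its *ports*, and all other nodes have degree three. To *insert* it into an edge $yz$, delete $yz$, join $y$ to the first port and join $z$ to the second.

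**Matrices.** We write $A$ for the adjacency matrix and $m$ for the largest multiplicity of an eigenvalue of $A$. For a partition $\mathcal C$, let $S(\mathcal C)$ be the space of vectors that are constant on its classes.

**Equitable partitions.** A partition $\mathcal C=\{C_1,\dots,C_k\}$ is *equitable* if every node of $C_i$ has the same number $A^\pi_{ij}$ of neighbors in $C_j$, for all $i,j$. Equivalently, $S(\mathcal C)$ is invariant under $A$. Counting edges gives

$$|C_i|\,A^\pi_{ij}=|C_j|\,A^\pi_{ji}. \tag{1}$$

Nodes in the same class are called *equivalent*. Every partition $\mathcal P$ has a coarsest equitable refinement $\mathrm{WL}(\mathcal P)$, which is refined by every EP that refines $\mathcal P$. It is computable in polynomial time [12], for instance by BlindWL started from $\mathcal P$. For a vector $x$, let $\mathrm{WL}(x)$ be the coarsest equitable refinement of its level sets. We denote the cEP by $\mathcal C_0$.

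## 3. Finer partitions and eigenvectors

Following [1], eigenvectors in $S(\mathcal C_0)$ are called *structural*. The others that matter lie in the spaces

$$E_\lambda=\ker(A-\lambda I)\cap S(\mathcal C_0)^\perp .$$

Every intermediate EP has a nonzero vector of some $E_\lambda$ that is constant on its classes. The difficulty is to find this vector when $\dim E_\lambda>1$. A cycle of prime length $n\ge5$ has intermediate EPs given by its reflections. Yet a generic vector of each nonzero $E_\lambda$ has $n$ distinct entries, so an arbitrary eigenbasis will miss them all.

One kind of eigenvector is central below. A *cut vector* of a cubic graph is a vector $x\in\{\pm1\}^V$ with $Ax=x$. This says that each node has exactly one neighbor of the opposite sign. The partition by sign is called a *perfect matching cut*. It is an EP with

$$A^\pi=\begin{pmatrix}2&1\\1&2\end{pmatrix}. \tag{2}$$

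For the cube $\{0,1\}^3$, the eigenspace of $1$ is spanned by $\chi_i(w)=(-1)^{w_i}$, $i=1,2,3$. Its cut vectors are exactly the six vectors $\pm\chi_i$, since $(\sum_i\alpha_i\chi_i)^2\equiv1$ forces $\alpha_i\alpha_j=0$ for $i\ne j$.

## 4. Scenario I: Small multiplicities

When the eigenspaces are small, we can try every vector that is determined by coincidences among its entries.

> **Algorithm 1: SeededWL**
> 1. For each $\lambda$ with $j=\dim E_\lambda\ge1$, and each set of $j-1$ equations $x_y=x_z$ that are independent on $E_\lambda$:
> 2. &emsp; let $x\in E_\lambda$ be a nonzero solution;
> 3. &emsp; if $\mathrm{WL}(x)$ is not discrete, return it.
> 4. Return "none".

**Proposition 1.** *Algorithm 1 returns an intermediate EP whenever one exists, and otherwise returns "none". It runs in time $n^{O(m)}$. The same task can also be solved in time $2^n n^{O(1)}$.*

For $m=1$ there are no equations to choose, and Algorithm 1 is the suggestion of [1].

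## 5. Scenario II: Arbitrary multiplicities

We now allow any spectrum and give the algorithm the whole adjacency matrix. The lower bounds therefore also apply to algorithms that see only filter outputs, provided these can be simulated in polynomial time.

**The gadget.** A *tie* is the two-port graph with ports $p,q$ and edges

$$pr,\ qr,\ pp',\ qq',\ rr',\ p'q',\ q'r',\ r'p' .$$

It is a triangular prism with one edge removed. Next, name the nodes of the cube

$$s=000,\ t=100,\ u=010,\ v=011,\ a=001,\ b=101,\ c=110,\ d=111 .$$

Delete the edge $st$ and insert a tie into $uv$. The result is a two-port graph $\Gamma$ with ports $s,t$ and 14 nodes. The neighbors of its cube nodes are:

| node | $s$ | $t$ | $a$ | $b$ | $c$ | $d$ | $u$ | $v$ |
|---|---|---|---|---|---|---|---|---|
| neighbors | $a,u$ | $b,c$ | $s,b,v$ | $t,a,d$ | $t,u,d$ | $b,c,v$ | $s,c,p$ | $a,d,q$ |

Replacing edges by asymmetric gadgets is a classical way to remove automorphisms [13]. It cannot remove all EPs by local arguments alone, since every gadget is invisible to the one-class partition. We use the gadgets against EPs with many classes, and a divisibility condition on $n$ against EPs with few classes.

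**The construction.** Let $F$ be a connected bridgeless cubic graph, and let $K=28\cdot6^{27}$.

1. If $7$ divides $|V(F)|$, insert $\Gamma$ into an edge and then a second tie into its edge $up$. This adds 20 nodes. Keep the name $F$.
2. Orient $F$ so that it is strongly connected. This is possible for every connected bridgeless graph [14].
3. Greedily assign lengths $\ell_e\in\{29,\dots,33\}$ so that edges sharing a node have different lengths.
4. Change the length of one edge to the least $\ell^*\ge34$ for which
$$n/2=|V(F)|/2+7\textstyle\sum_e\ell_e\quad\text{has no prime factor at most }K. \tag{3}$$
5. Replace each arc $e$ by a *chain* of $\ell_e$ copies of $\Gamma$, each entered at $s$ and left at $t$. Call the result $G$.

After step 1, the prime $7$ does not divide $n/2$. For every other prime up to $K$, condition (3) excludes one residue of $\ell^*$. By the Chinese remainder theorem, $\ell^*$ exists and is bounded by an absolute constant.

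**Theorem 1.** *Let $F$ be a connected bridgeless cubic graph. The graph $G$ is computable in polynomial time, is connected and cubic, has $O(|V(F)|)$ nodes, and is planar if $F$ is. Every intermediate EP of $G$ has two classes of equal size and quotient (2). These EPs are in bijection with the perfect matching cuts of $F$.*

ETH is the assumption that 3-SAT on $N$ variables needs time $2^{\varepsilon N}$ for some $\varepsilon>0$.

**Theorem 2.**

*(a) Deciding whether a graph has an intermediate EP is NP-complete, even for connected planar cubic graphs. Among these graphs, it is NP-hard to distinguish those with a two-class EP from those with no intermediate EP. Deciding whether some intermediate EP separates two given nodes is also NP-complete for them.*

*(b) Under ETH, no algorithm decides the existence of an intermediate EP in time $2^{o(n)}$ on connected cubic graphs, or in time $2^{o(\sqrt n)}$ on planar ones. In particular, none runs in time $2^{o(m)}n^{O(1)}$.*

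## 6. Examples

The proof of Theorem 1 works for each of the infinitely many $\ell^*\ge34$ that satisfy (3). Each choice of $F$ therefore gives an infinite family.

The graph $K_4$ has no cut vector, because a cut vector is constant on every triangle. So $F=K_4$ gives explicit planar cubic graphs with no intermediate EP. On them, BlindWL stops at once from the constant coloring and separates all nodes from every other coloring.

The triangular prism gives planar cubic graphs with exactly one intermediate EP. The cube gives graphs with exactly three.

## 7. Conclusion

Starting BlindWL from eigenvectors finds an intermediate EP in polynomial time when multiplicities are bounded. Unless $\mathrm P=\mathrm{NP}$, no method does so on all planar cubic graphs. Under ETH, the dependence on $n$ for cubic graphs is $2^{\Theta(n)}$. The dependence on $m$ is not settled: we do not know whether a running time $f(m)\,n^{O(1)}$ is possible.

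## References

[1] M. Scholkemper and M. T. Schaub, "Blind extraction of equitable partitions from graph signals," ICASSP 2022. Extended version: arXiv:2203.05407.

[2] L. M. Pecora, F. Sorrentino, A. M. Hagerstrom, T. E. Murphy and R. Roy, "Cluster synchronization and isolated desynchronization in complex networks with symmetries," *Nat. Commun.*, 2014.

[3] M. A. D. Aguiar and A. P. S. Dias, "The lattice of synchrony subspaces of a coupled cell network: characterization and computation algorithm," *J. Nonlinear Sci.*, 2014.

[4] C. S. Moreira, "Special Jordan subspaces and synchrony subspaces in coupled cell networks," *SIAM J. Appl. Dyn. Syst.*, 2015.

[5] J. M. Neuberger, N. Sieben and J. W. Swift, "Invariant synchrony subspaces of sets of matrices," arXiv:1908.05797.

[6] A. Lubiw, "Some NP-complete problems similar to graph isomorphism," *SIAM J. Comput.*, 1981.

[7] A. Abiad, C. Hojny and S. Zeijlemaker, "Characterizing and computing weight-equitable partitions of graphs," arXiv:2109.03005.

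[8] É. Bonnet, D. Chakraborty and J. Duron, "Cutting Barnette graphs perfectly is hard," arXiv:2302.11667.

[9] J. Chalopin and D. Paulusma, "Graph labelings derived from models in distributed computing: a complete complexity classification," *Networks*, 2011.

[10] B. D. McKay, "Complexity of equitable partitions," MathOverflow, 2012 (cited from memory).

[11] M. Isaev, T. Makai, B. D. McKay, P. Prałat, J. Tan and M. Zhukovskii, "Canonical labelling of random regular graphs," ICALP 2026, arXiv:2602.17567.

[12] R. Paige and R. E. Tarjan, "Three partition refinement algorithms," *SIAM J. Comput.*, 1987.

[13] R. Frucht, "Graphs of degree three with a given abstract group," *Canad. J. Math.*, 1949.

[14] H. E. Robbins, "A theorem on graphs, with an application to a problem of traffic control," *Amer. Math. Monthly*, 1939.

[15] A. K. Lenstra, H. W. Lenstra and L. Lovász, "Factoring polynomials with rational coefficients," *Math. Ann.*, 1982.

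[16] R. Impagliazzo, R. Paturi and F. Zane, "Which problems have strongly exponential complexity?" *J. Comput. Syst. Sci.*, 2001.

[17] V. B. Le and J. A. Telle, "The perfect matching cut problem revisited," *Theoret. Comput. Sci.*, 2022.

## 8. Appendix

### 8.1 Proof of Proposition 1

A nonzero $x\in E_\lambda$ is constant on the classes of $\mathrm{WL}(x)$ but does not lie in $S(\mathcal C_0)$. Hence $\mathrm{WL}(x)\ne\mathcal C_0$, and any returned partition is intermediate.

Conversely, let $\mathcal C$ be intermediate. The space $S(\mathcal C)\cap S(\mathcal C_0)^\perp$ is nonzero and invariant under $A$, so $S(\mathcal C)\cap E_\lambda\neq\{0\}$ for some $\lambda$. Put $j=\dim E_\lambda$. As $E_\lambda$ contains no nonzero constant vector, the functionals $x\mapsto x_y-x_z$ span its dual.

The functionals with $y,z$ equivalent in $\mathcal C$ cut out $S(\mathcal C)\cap E_\lambda$, so they have rank at most $j-1$. Extend a basis chosen among them to $j-1$ independent functionals of the same form. A nonzero solution $x$ lies in $S(\mathcal C)$. Thus $\mathcal C$ refines $\mathrm{WL}(x)$, which is therefore not discrete.

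There are at most $n\cdot n^{2(m-1)}$ trials. After factoring the characteristic polynomial [15], each is exact linear algebra over $\mathbb Q(\lambda)$ followed by one refinement, and takes polynomial time.

For the last claim, compute $\mathrm{WL}(\{B,V\setminus B\})$ for every nonempty proper subset $B$, as in [5]. An intermediate $\mathcal C$ has a class $B$ properly contained in a class of $\mathcal C_0$. For this $B$, the result differs from $\mathcal C_0$ and is refined by $\mathcal C$. ∎

### 8.2 Properties of the gadget

**Lemma 1.** *Let the ports $p,q$ of a tie have outside neighbors $y,z$. A sign vector $x$ satisfies $Ax=x$ at the six nodes of the tie if and only if $y,z,p,q,r$ have one sign and $p',q',r'$ have the other.*

*Proof.* The triangle $p'q'r'$ has a single sign, as otherwise one of its nodes has two opposite neighbors. Hence $p,q,r$ have the other sign. Now $p$ and $q$ each have their one opposite neighbor, so $y$ and $z$ agree with them. The converse is immediate. ∎

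So inserting a tie into $yz$ keeps exactly the cut vectors with $x_y=x_z$, and each of them extends uniquely.

**Lemma 2.** *If $\Gamma$ is inserted into an edge $yz$ of a cubic graph, restriction is a bijection from the new cut vectors to the old ones.*

*Proof.* Let $x$ be a new cut vector, $\bar x$ its restriction to the eight cube nodes, and $A_\square$ the adjacency matrix of the cube. Lemma 1 gives $x_u=x_v=x_p=x_q$. Hence, with $e_s,e_t$ the standard basis vectors,

$$(A_\square-I)\bar x=(x_t-x_y)\,e_s+(x_s-x_z)\,e_t .$$

The left side is orthogonal to $\chi_1$ and $\chi_2$. These take the values $(1,-1)$ and $(1,1)$ on $(s,t)$, so $x_t=x_y$ and $x_s=x_z$. Thus $y$ and $z$ see the same signs as if they were adjacent, and $x$ restricts to an old cut vector.

Moreover, $\bar x$ is a cut vector of the cube with $\bar x_u=\bar x_v$, so it is one of $\pm\chi_1,\pm\chi_2$. These four vectors realize each pair $(x_s,x_t)$ exactly once. Every old cut vector therefore has exactly one extension. ∎

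**Lemma 3.** *The graph $\Gamma$ is 2-edge-connected, and its only EP is the discrete one. In particular, it has no nontrivial automorphism.*

*Proof.* It has the Hamiltonian cycle $s,u,p,r,r',p',q',q,v,d,c,t,b,a$.

In any EP, the set $L_0=\{s,t\}$ of nodes of degree two is a union of classes. So are its distance layers

$$L_1=\{a,b,c,u\},\quad L_2=\{d,p,v\},\quad L_3=\{q,r,p'\},\quad L_4=\{q',r'\}.$$

The node $d$ is the only node of $L_2$ with two neighbors in $L_1$, so it is a singleton class. If a singleton has exactly one neighbor in a layer, that neighbor is a singleton too. In this way:

- $d$ determines $v$;
- $v$ determines $a$ and $q$;
- $a$ determines $s$ and $b$;
- $s$ determines $u$;
- $q$ determines $r$ and $q'$.

Each layer has just one further node, so the partition is discrete. The last claim holds because the orbits of the automorphism group form an EP. ∎

### 8.3 Proof of Theorem 1

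The prism and the cube are planar. Inserting a planar graph minus an edge into an edge of a planar graph preserves planarity, so $G$ is planar if $F$ is. Step 1 keeps $F$ connected and bridgeless, since ties and $\Gamma$ are 2-edge-connected. All lengths are bounded by a constant, which gives the size and time bounds.

By Lemma 2, the cut vectors of $G$ are in bijection with those of the input graph. The second tie in step 1 does not affect this, because $x_u=x_p$ always holds. Each pair $\pm x$ of cut vectors gives one intermediate EP of $G$.

It remains to show that there are no others. Let $\mathcal C$ be an EP of $G$ with $k\ge2$ classes.

**Few classes: if $k\le28$, then $\mathcal C$ is a perfect matching cut.**

Let $C_1$ be a largest class. By (1) and connectivity, $|C_j|/|C_1|$ is a product of at most $k-1$ fractions with numerators and denominators in $\{1,2,3\}$. So $w_j=6^{k-1}|C_j|/|C_1|$ is an integer, and $w=\sum_jw_j\le K$.

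The reduced denominator of $|C_j|/n=w_j/w$ divides $\gcd(n,w)$, which divides $2$ by (3). Hence there are two classes of size $n/2$, and this size is odd.

By (1), both classes induce regular graphs of the same degree. This degree is even because $n/2$ is odd. It is not $0$, because $G$ contains a triangle. So it is $2$, and the quotient is (2).

**Many classes: if $k\ge29$, then $\mathcal C$ is discrete.**

Call the nodes of $F$ *junctions*, the copies of $\Gamma$ in the chains *gadgets*, and the edges outside the gadgets *links*. Links inherit the orientation of $F$.

Let $Q$ be the simple graph on the classes in which two distinct classes are adjacent if $G$ has an edge between them. An *exit* of a set of classes is an edge of $Q$ with exactly one end in the set. Since $Q$ is connected and $k\ge29$:

> $(\ast)$ Every nonempty set of at most 28 classes has an exit.

For a gadget $W$, let $U(W)$ be the set of classes that meet $W$. It is connected in $Q$ and has at most 14 elements. A port of $W$ is *open* if the class of its outside neighbor is not in $U(W)$.

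Suppose $C\in U(W)$ is adjacent to $D\notin U(W)$. By equitability, every node of $C\cap W$ has a neighbor in $D$, and that neighbor lies outside $W$. So the exits of $U(W)$ are exactly the edges of $Q$ given by the open ports. By $(\ast)$ there are two cases.

- $W$ is *half-open*: exactly one port is open, and $U(W)$ has one exit.
- $W$ is *open*: both ports are open. Then a node of $W$ has all its neighbors from classes of $U(W)$ inside $W$. So $\mathcal C$ restricts to an EP of $W$, which is discrete by Lemma 3. Mapping nodes to their classes is thus an isomorphism from $W$ to $Q[U(W)]$. In particular, $U(W)$ has 14 elements and two exits.

*Step 1. A node equivalent to a node of an open gadget is the corresponding node of an open gadget.*

Let $W$ be open, put $U=U(W)$, and let $W'$ be a gadget such that $U'=U(W')$ meets $U$.

Suppose $U\not\subseteq U'$. As $Q[U]\cong\Gamma$ is 2-edge-connected, at least two edges join $U\cap U'$ to $U\setminus U'$. These must be all the exits of $U'$. So $W'$ is open and $|U'|=14$, which gives $U'\not\subseteq U$. By symmetry, both exits of $U$ end in $U'$. Then $U\cup U'$ has no exit, contradicting $(\ast)$.

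Hence $U\subseteq U'$, and $U=U'$ by size. So $U'$ has two exits and $W'$ is open. Matching equivalent nodes is an isomorphism $W\to W'$. By Lemma 3 it matches corresponding nodes. We call such gadgets *equivalent*.

Finally, suppose a junction $y$ lies in a class of $U$. Every node of $W$ has a neighbor in $W$, so $y$ has a neighbor in a class of $U$. This neighbor is a port of a gadget $W'$, which by the above is open with $U(W')=U$. But openness says that the class of $y$ is not in $U(W')$, a contradiction.

*Step 2. Every gadget is open.*

We first record two facts about half-open gadgets $W,W'$.

(i) It is impossible that the exit of $U(W)$ ends in $U(W')$ and the exit of $U(W')$ ends in $U(W)$. Otherwise the union contradicts $(\ast)$.

(ii) If $U(W)$ and $U(W')$ intersect, one contains the other. Otherwise, as each is connected, each contains an exit of the other, contradicting (i).

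Suppose a half-open gadget exists. Choose one, $W_0$, for which $X=U(W_0)$ is maximal under inclusion. Let $Y$ be the union of the classes in $X$.

A gadget $W$ that meets $Y$ is half-open, since otherwise Step 1 would make $W_0$ open. By (ii) and maximality, $U(W)\subseteq X$. So every gadget lies inside $Y$ or is disjoint from it.

As $X$ has one exit, all edges between $Y$ and its complement have their outer end in a single class $D$. By strong connectivity, some link is directed into $Y$ and some link is directed out of $Y$. Thus $D$ contains both the tail of a link and the head of a link.

We claim that $D$ consists of junctions. Suppose it contains a node of a gadget $W$. Then $W$ is disjoint from $Y$, and this node has a neighbor in $Y$, so it is an open port. By (i), applied to $W$ and $W_0$, the gadget $W$ is not half-open. So it is open, and by Step 1 the class $D$ consists only of copies of $s$ or only of copies of $t$. But no copy of $s$ is the tail of a link, and no copy of $t$ is the head of one. This proves the claim.

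It follows that no link between two gadgets crosses the boundary of $Y$. So the whole chain $W_1,\dots,W_\ell$ containing $W_0$ lies in $Y$, and all its gadgets are half-open.

Suppose $W_i$ is open at $t$ and $i<\ell$. By (i), $W_{i+1}$ is not open at $s$, so it is open at $t$. Being not open at $s$ means that $U(W_{i+1})$ contains the class of the port $t$ of $W_i$. It also contains the class of its own port $s$, which is not in $U(W_i)$. By (ii),

$$U(W_i)\subsetneq U(W_{i+1}).$$

By induction the sets grow strictly from $W_i$ to $W_\ell$. Symmetrically, if $W_i$ is open at $s$, they grow strictly from $W_i$ down to $W_1$. Take $i=15$. Since $\ell\ge29$, either case gives a strictly increasing sequence of 15 nonempty sets of size at most 14. This is impossible.

*Step 3. The partition is discrete.*

By Steps 1 and 2, equivalent nodes are either both junctions or corresponding nodes of equivalent gadgets. If two gadgets are equivalent, the outside neighbors of their ports $t$ are equivalent, and likewise for $s$. Following both chains forwards and backwards shows that equivalent gadgets have the same position in chains of the same length. These chains have equivalent initial junctions and equivalent final junctions.

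Only one chain has length $\ell^*$, so its nodes are singleton classes. If the nodes of a chain are singletons, so are the junctions at its ends, because a port is adjacent to at most one junction. If a junction is a singleton, so are the nodes of its three chains, because these chains have different lengths. As $F$ is connected, all nodes are singletons. ∎

### 8.4 Proof of Theorem 2

**(a)** An intermediate EP can be verified in polynomial time, so the problems are in NP. We use the following result.

**Theorem 3** ([8, Theorem 1 and the discussion of ETH following it]). *Deciding whether a 3-connected cubic bipartite planar graph has a perfect matching cut is NP-hard. Under ETH it cannot be done in time $2^{o(\sqrt n)}$.*

Such a graph $F$ is connected and bridgeless. By Theorem 1, the planar cubic graph $G$ has a two-class EP if $F$ has a perfect matching cut, and has no intermediate EP otherwise. By Lemma 1, every perfect matching cut of $G$ separates the nodes $p,p'$ of any tie. This proves (a). Since $G$ has linear size, it also proves the planar part of (b).

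**(b)** An instance of monotone not-all-equal 3-SAT consists of $M$ triples of variables. It asks for a sign assignment that is constant on no triple. Under ETH it cannot be solved in time $2^{o(M)}$, by sparsification [16] and the standard linear reductions (see [8]). We may assume that its incidence graph is connected, since a triple of two old variables and a fresh one can always be satisfied.

We give a reduction of linear size to perfect matching cuts. The use of the cube as a clause is due to Le and Telle [17], and subdividing and doubling it follows [8]. To *tie* two nodes means to add a tie and join its ports to them.

1. For each triple, take a cube and a node $o$ with neighbors $y_1,y_2,y_3$. Subdivide each edge $oy_i$ into a path $o,z_1,z_2,z_3,z_4,y_i$.
2. For each variable with $j$ occurrences, take a cycle of length $4j$. Reserve one position divisible by four for each occurrence.
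3. Tie the node $z_1$ on the $i$-th path of a triple to the position reserved for its $i$-th entry.
4. Take two copies of this graph, and tie each remaining node of degree two to its copy.

The resulting graph $F$ is connected and cubic, with $O(M)$ nodes. It is bridgeless for three reasons. The subdivided cubes, cycles and ties are 2-edge-connected. Each cube or cycle is joined to its copy by at least three ties. Each tie from step 3 lies on a cycle that passes through its copy.

Let $x$ be a cut vector of $F$. By Lemma 1, a tied node agrees with its neighbor in the tie, so its other two neighbors have opposite signs. On a variable cycle, all reserved positions therefore have the same sign. On a subdivided edge,

$$x_{z_1}=-x_{z_3}=x_{y_i},\qquad x_{z_4}=-x_{z_2}=x_o . \tag{4}$$

Hence $x$ restricts to a cut vector $\pm\chi_j$ of each cube. On $(y_1,y_2,y_3)$, these six vectors give exactly the six nonconstant sign patterns. The ties from step 3 identify these signs with those of the variables, so either copy yields a satisfying assignment.

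Conversely, take a satisfying assignment. Give each cube the matching vector $\pm\chi_j$ and extend it by (4). Give the cycle of a variable with sign $\sigma$ the repeating pattern $\sigma,+1,-\sigma,-1$, starting at a reserved position. Use the same signs in both copies, and extend into the ties by Lemma 1. This is a cut vector of $F$.

Theorem 1 now gives a connected cubic graph with $O(M)$ nodes that has an intermediate EP exactly when the instance is satisfiable. This excludes time $2^{o(n)}$. As $m\le n$, it also excludes time $2^{o(m)}n^{O(1)}$. ∎
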